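\documentclass{article}
\usepackage{amsmath,amssymb}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\qed}{\mbox{$\Box$}}
\newcommand{\Pf}{\noindent {\bf Proof:} }
\newcommand{\Bs}{B_s}
\newcommand{\hBs}{B^h_s}
\newcommand{\hBsc}{B^h_{sc}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\Be}{\mathrm{Be}}
\newcommand{\An}{\mathrm{An}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\mathrm{tr}}

\title{Learning Bayesian Networks:\\
The Exact Scope of the Be Metric for Incomplete Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
The Be metric of Heckerman and Geiger (1995) expresses the marginal
likelihood of any Bayesian-network structure through that of a
complete structure, provided no data are missing. We replace this
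proviso with a graphical condition on the patterns of observed
variables, which can be tested in polynomial time. The condition is
sufficient in every domain. When complete cases are allowed, it is
also necessary for every BDe and every BGe prior: if it fails, the
metric can err by a factor exponential in the number of cases. We also
determine when exact scoring is tractable. For every fixed structure
and family of patterns, with the numbers of states as part of the
input, the BDe marginal likelihood either has a closed form or is
\#P-hard to compute, and a second graphical condition tells which.
\end{abstract}

\section{Introduction} \label{sec:intro}

Heckerman and Geiger (1995, Theorem~6) derived one scoring metric for
Bayesian networks, the Be metric, that specializes to the BDe metric
for discrete domains and to the BGe metric for Gaussian domains. Their
theorem requires a database with no missing entries, as does its later
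form in Geiger and Heckerman (2002). When entries are missing, the
usual recourse is approximation (e.g., Chickering and Heckerman,
1997). In this paper, we determine how far the requirement can be
relaxed.

We define two properties that a family of observation patterns may have
with respect to a structure. The weaker is called {\em block
ancestral} and the stronger {\em ancestral}. We show that the Be
metric remains exact for block-ancestral families, in any domain
(Theorem~\ref{thm:main}). We then consider families that allow
complete cases. In discrete and Gaussian domains, whatever the
hyperparameters, the metric is exact for no other such family
(Theorem~\ref{thm:nec}). For ancestral families the metric reduces to
complete-data formulas. For all other families, no product of functions
of fully observed subtables gives the marginal likelihood
(Theorem~\ref{thm:nec}), and in discrete domains its computation is
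\#P-hard (Theorem~\ref{thm:hard}).

Sufficient conditions of this kind have a long history. Rubin (1974)
factors likelihoods for nested patterns, and Andersson and Perlman
(1991) do so for Gaussian lattice models. Spiegelhalter and Lauritzen
(1990) note that parameters stay independent when an ancestral set is
observed. For undirected graphs, Didelez and Pigeot (1998), Geng et
al.\ (2000), and Geng and Li (2003) split a likelihood or a posterior
across a separator that is observed in the appropriate cases. Our proof
of sufficiency uses the same idea. With a single incomplete pattern,
our conditions correspond to the collapsibility of maximum-likelihood
estimates (Kim and Kim, 2006; Xie and Geng, 2009), which has recently
been described in terms of graph convexity (Deng et al., 2026; see also
Heng et al., 2026). Collapsibility of each pattern separately is not
enough when there are several. To our knowledge, the exact conditions
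for arbitrary families, the exponential lower bounds, and the
complexity dichotomy are new.

We consider a domain $U=\{x_1,\ldots,x_n\}$. A structure $\Bs$ is a
directed acyclic graph on $U$, and $\Pi_i$ is the parent set of $x_i$.
We write $\An(X)$ for the set $X$ together with its ancestors. A set of
nodes is {\em complete} if its members are pairwise adjacent. A {\em
v-structure} is a pair of arcs $a\to c\leftarrow b$ with $a$ and $b$
nonadjacent. A {\em trek} is a path on which no two arcs meet head to
head. A path is {\em chordless} if only its consecutive nodes are
adjacent.

Two structures are {\em equivalent} if they assert the same conditional
independencies. This happens if and only if they have the same
adjacencies and v-structures (Verma and Pearl, 1990). Equivalent
structures are connected by a sequence of reversals of {\em covered}
arcs, that is, arcs $x_i\to x_j$ with $\Pi_j=\Pi_i\cup\{x_i\}$
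(Chickering, 1995). An arc is {\em compelled} if it has the same
direction in all equivalent structures, and is {\em reversible}
otherwise. The {\em chain components} are the connected components of
the undirected graph of reversible arcs. We need the following form of
the characterization of essential graphs.

\begin{theorem}[Andersson, Madigan, and Perlman, 1997] \label{thm:amp}
For every structure, the following hold.
\begin{enumerate}
\item The chain components are chordal, and can be ordered so that
every compelled arc points from an earlier component to a later one.
\item All nodes in a chain component have the same parents outside it.
\item Redirecting the arcs within each chain component, without
directed cycles or v-structures, yields an equivalent structure.
\item For each compelled arc $u\to v$, there is
(a) a compelled arc $w\to u$ with $w$ and $v$ nonadjacent,
(b) a v-structure $u\to v\leftarrow w$,
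(c) a pair of compelled arcs $u\to w\to v$, or
(d) a v-structure $w_1\to v\leftarrow w_2$ with $u$ joined to $w_1$ and
to $w_2$ by reversible arcs.
\end{enumerate}
\end{theorem}

\section{The Be Metric and Its Assumptions} \label{sec:setup}

A variable $x$ with parents $\Pi$ has local parameters $\Theta(x,\Pi)$
and a local density $f(x|\Pi,\Theta(x,\Pi))$, whose form depends only
on $x$ and $\Pi$. We use $\hBs$ for the hypothesis associated with
$\Bs$, and suppress the background information. We keep the first five
assumptions of Heckerman and Geiger (1995).

\begin{assumption}[Random Sample] \label{ass:rs}
Given $\hBs$ and the parameters, the cases are independent, each with
density $\prod_i f(x_i|\Pi_i,\Theta(x_i,\Pi_i))$.
\end{assumption}

\begin{assumption}[Likelihood Equivalence]
Equivalent structures induce the same prior on the joint distribution
of $U$.
\end{assumption}

\begin{assumption}[Structure Possibility]
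Every complete structure has positive prior probability.
\end{assumption}

\begin{assumption}[Global Parameter Independence] \label{ass:pi}
In each structure, the $n$ sets of local parameters are mutually
independent.
\end{assumption}

\begin{assumption}[Parameter Modularity] \label{ass:pm}
The prior of $\Theta(x,\Pi)$ is the same in all structures in which $x$
has parents $\Pi$.
\end{assumption}

\noindent
These assumptions determine a parameter prior for every structure from
the prior for one complete structure $B_{sc}$. We use these priors
throughout.

Let $D=\{C_1,\ldots,C_m\}$ be a database. The {\em pattern} of a case
is the set of variables observed in it. Given a family $\cO$ of subsets
of $U$, we call $D$ an {\em $\cO$-database} if all its patterns lie in
$\cO$. We take the mechanism that hides entries to be ignorable. Thus,
$p(D|\hBs)$ is the complete-data marginal likelihood, summed or
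integrated over the missing entries. We suppose that all such
quantities are positive and finite, as they are for the BDe and BGe
priors.

Let $D^X$ consist of the observed entries of $D$ in the columns $X$,
and write $p_c(D^X)=p(D^X|\hBsc)$, with $p_c(D^\emptyset)=1$. For any
database, complete or not, define
\begin{equation} \label{eq:be}
\Be(D,\Bs)=\prod_{i=1}^n
\frac{p_c(D^{\Pi_i\cup\{x_i\}})}{p_c(D^{\Pi_i})}.
\end{equation}

\begin{theorem}[Heckerman and Geiger, 1995] \label{thm:hg}
Under Assumptions~\ref{ass:rs} through \ref{ass:pm}, every complete
database satisfies $p(D,\hBs)=p(\hBs)\,\Be(D,\Bs)$.
\end{theorem}

\section{A General Metric for Incomplete Data} \label{sec:main}

A {\em block ordering} of a structure is a partition $R_1,\ldots,R_J$
of $U$ into ordered sets, called blocks, together with sets
$S_j\subseteq R_1\cup\cdots\cup R_{j-1}$, such that the parents of each
$x\in R_j$ are the members of $S_j$ and the predecessors of $x$ in
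$R_j$. Every structure has a block ordering into single nodes.

We say that $\cO$ is {\em block ancestral} for $\Bs$ if some structure
equivalent to $\Bs$ has a block ordering such that, for all $O\in\cO$
and all $j$,
\begin{equation} \label{eq:block}
O\cap R_j\neq\emptyset \quad\Longrightarrow\quad S_j\subseteq O.
\end{equation}
We say that $\cO$ is {\em ancestral} for $\Bs$ if, in addition, the
blocks can be taken to be single nodes. In place of complete data, we
assume the following.

\begin{assumption}[Block-Ancestral Data] \label{ass:ba}
The family of patterns of $D$ is block ancestral for $\Bs$.
\end{assumption}

Complete data satisfy this assumption for every structure. As another
example, consider $x\to y\to z$. The family $\{\{x,y\},\{y,z\}\}$ is
ancestral, as we see by reversing the first arc. The family
$\{\{x\},\{y,z\}\}$ is not ancestral, but is block ancestral, with
blocks $\{x,y\}$ and $\{z\}$. The family $\{\{x\},\{z\}\}$ is not block
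ancestral, although each of its patterns is ancestral by itself. Adding
the pattern $U$ to a family changes neither property.

\begin{lemma} \label{lem:inv}
For every database, $\Be(D,\Bs)$ and $p(D|\hBs)$ are unchanged when
$\Bs$ is replaced by an equivalent structure.
\end{lemma}

\Pf The argument of Heckerman and Geiger applies to
Equation~\ref{eq:be} for any $D$. Namely, if $x_i\to x_j$ is covered,
the factors for $x_i$ and $x_j$ have product
$p_c(D^{\Pi_i\cup\{x_i,x_j\}})/p_c(D^{\Pi_i})$ both before and after
the reversal. The claim for $p(D|\hBs)$ follows for complete data from
Theorem~\ref{thm:hg}, and in general by integration over the missing
entries. \qed

\begin{lemma} \label{lem:block}
Let $S$ and an ordered set $R$ be disjoint subsets of $U$. Suppose that
every case whose pattern meets $R$ observes all of $S$. Let
$\Theta_{R|S}$ be the local parameters of the variables in $R$, when
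each has as parents $S$ and its predecessors in $R$. Let
$g_l(\Theta_{R|S})$ be the conditional density of the observed entries
of $R$ in $C_l$ given the entries of $S$, with $g_l=1$ if $C_l$
observes nothing in $R$. Then
\[
\frac{p_c(D^{S\cup R})}{p_c(D^S)}
=\E\prod_{l=1}^m g_l(\Theta_{R|S}).
\]
In particular, the ratio does not change if we delete cases that
observe nothing in $R$.
\end{lemma}

\Pf We may compute $p_c$ with a complete structure whose ordering
begins with $S$ and continues with $R$. Given the parameters, the
density of $C_l^{S\cup R}$ is the density of $C_l^S$ times $g_l$. This
holds when $S$ is fully observed, and also when $R$ is wholly missing.
The density of $C_l^S$ depends only on the local parameters of the
variables in $S$, which are independent of $\Theta_{R|S}$. Multiplying
over $l$ and taking expectations gives the result. \qed

\begin{theorem} \label{thm:main}
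In any domain, Assumptions~\ref{ass:rs} through \ref{ass:ba} imply
\[
p(D,\hBs)=p(\hBs)\prod_{i=1}^n
\frac{p(D^{\Pi_i\cup\{x_i\}}|\hBsc)}{p(D^{\Pi_i}|\hBsc)}.
\]
\end{theorem}

\Pf By Lemma~\ref{lem:inv}, we may suppose that $\Bs$ itself has a
block ordering satisfying Equation~\ref{eq:block}. Let $g_{jl}$ be the
function of Lemma~\ref{lem:block} for $R_j$, $S_j$, and $C_l$.

Given the parameters, the density of a complete case is the product
over $j$ of the conditional densities of $R_j$ given $S_j$. We
integrate out the missing entries of $C_l$ in the order
$R_J,\ldots,R_1$. Suppose the factors after the $j$th have been reduced
to functions of observed entries alone. Then the missing entries of
$R_j$ occur only in the $j$th factor. If $R_j$ is wholly missing, this
factor integrates to one, whatever the state of $S_j$. Otherwise, $S_j$
is observed. In either event the integral is $g_{jl}$, which is again a
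function of observed entries alone. Hence $C_l$ has density
$\prod_j g_{jl}$.

Using Assumptions~\ref{ass:pi} and \ref{ass:pm}, and then
Lemma~\ref{lem:block}, we obtain
\[
p(D|\hBs)=\prod_{j=1}^J\E\prod_{l=1}^m g_{jl}(\Theta_{R_j|S_j})
=\prod_{j=1}^J\frac{p_c(D^{S_j\cup R_j})}{p_c(D^{S_j})}.
\]
The factors of Equation~\ref{eq:be} for the variables in $R_j$
telescope to the $j$th ratio. \qed

\section{Special-Case Metrics} \label{sec:special}

Let $D[X]$ be the complete database for $X$ obtained by keeping the
columns $X$ of those cases that observe all of $X$. An {\em
available-case metric} is a function of the form
\[
M(D)=\prod_{X\subseteq U}\phi_X(D[X]),
\]
where the $\phi_X$ are arbitrary positive functions, which may depend
on the structure and the prior. The node-average likelihood of Balov
(2013) and Bodewes and Scutari (2021) is the logarithm of such a
metric. Theorem~\ref{thm:main} and the last statement of
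Lemma~\ref{lem:block} give the following.

\begin{corollary} \label{cor:anc}
Let $\cO$ be ancestral for $\Bs$. Let $\Pi_i$ be the parent sets of an
equivalent structure that exhibits this property, and let
$F_i=\Pi_i\cup\{x_i\}$. Then, on $\cO$-databases, the marginal
likelihood is the available-case metric
\[
p(D|\hBs)=\prod_{i=1}^n\frac{p_c(D[F_i])}{p_c(D[F_i]^{\Pi_i})}.
\]
\end{corollary}

In a {\em Gaussian domain}, the joint distribution is nonsingular
normal and has a normal--Wishart prior. Each term in
Corollary~\ref{cor:anc} is then given by the BGe formula (Heckerman and
Geiger, 1995, Theorem~8, as corrected by Kuipers et al., 2014).

In a {\em discrete domain}, $x_i$ has a finite number $r_i\ge2$ of
states, and the joint distribution has a Dirichlet prior with a table
$\alpha$ of positive hyperparameters. Let $\alpha_{ijk}$ be the sum of
$\alpha$ over the states with $x_i=k$ and $\Pi_i=j$, and let
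$\alpha_{ij}=\sum_k\alpha_{ijk}$. The distributions of $x_i$ given
$\Pi_i=j$, which we call {\em rows}, are independent and Dirichlet with
hyperparameters $(\alpha_{ijk})_k$. For complete data with counts
$N_{ijk}$ and $N_{ij}=\sum_kN_{ijk}$, we have the BDe formula
\begin{equation} \label{eq:bde}
p(D|\hBs)=\prod_{i,j}
\frac{\prod_k(\alpha_{ijk})_{N_{ijk}}}{(\alpha_{ij})_{N_{ij}}},
\end{equation}
where $(a)_N=a(a+1)\cdots(a+N-1)$. For ancestral data, the same formula
holds in the structure of Corollary~\ref{cor:anc}, with $N_{ijk}$
counted over the cases that observe $x_i$.

For block-ancestral data, the terms in Equation~\ref{eq:be} may involve
incomplete cases, but each concerns only one node and its parents. If
$X$ has $b$ joint states, then $p_c(D^X)$ is the Dirichlet expectation
of a product of $m$ linear forms in $b$ variables, and this product has
at most $(m+1)^b$ monomials. Thus, when the numbers of parents and
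states are bounded, Theorem~\ref{thm:main} gives the exact score from
the $\alpha_{ijk}$ in time polynomial in $n$ and $m$.

\section{Obstructions} \label{sec:graph}

To prove converses, we need to know what a family looks like when it is
not block ancestral. We define four types of {\em obstruction} in
$\Bs$. Here $O$, $O_1$, and $O_2$ are patterns in $\cO$.

\begin{description}
\item[Type I.] A v-structure $a\to c\leftarrow b$ with $a\notin O$ and
$c\in\An(O)$. We fix a directed path $c=c_0\to\cdots\to c_l=d$,
$l\ge0$, whose only node in $O$ is $d$, and let
$W=\{a,b,c_0,\ldots,c_l\}$.
\item[Type II.] A chordless trek from $x$ to $z$, with at least two
arcs and node set $W$, such that $O\cap W=\{x,z\}$.
\item[Type III.] A chordless trek from $x$ to $z$, with at least one
arc and node set $W$, such that $O_1\cap W=\{x\}$ and
$O_2\cap W=\{z\}$. We call it {\em long} if it has at least two arcs.
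\item[Type IV.] A set $W=\{x,s,t,z\}$ that contains no v-structure and
in which $x,z$ is the only nonadjacent pair, such that
$O_1\cap W=\{x,s\}$ and $O_2\cap W=\{t,z\}$.
\end{description}

\begin{lemma} \label{lem:comp}
Suppose $O$ has no obstruction of type I or II. If $u\to v$ is
compelled and $v\in\An(O)$, then $u\in O$.
\end{lemma}

\Pf We use induction on $v$ in a topological ordering of $\Bs$. Suppose
$u\notin O$, and consider the alternatives in part 4 of
Theorem~\ref{thm:amp}. Alternative (b) is an obstruction of type I. In
(c), the induction hypothesis applied to $u\to w$ gives $u\in O$. In
(d), we have $w_1,w_2\in O$ because type I is absent. The path
$w_1,u,w_2$ has reversible arcs, and so is not a v-structure. It is
therefore an obstruction of type II.

In (a), the induction hypothesis gives $w\in O$. Choose a directed path
$u\to v=v_0\to\cdots\to v_l$ whose only node in $O$ is $v_l$. Suppose
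$w$ is adjacent to some $v_j$, and take the least such $j$. Then
$j\ge1$, and the arc is $w\to v_j$ by acyclicity. Hence
$v_{j-1}\to v_j\leftarrow w$ is of type I. Suppose instead that $w$ is
adjacent to no $v_j$. Then a shortest directed path from $w$ to $v_l$
within $\{w,u,v_0,\ldots,v_l\}$ is chordless and of type II. \qed

\medskip
Next, we look inside a chain component. Let $K$ be a nonempty subset of
a chain component, viewed as an undirected chordal graph. For
$C\subseteq K$, let $N(C)$ be the set of nodes of $K\setminus C$ that
have a neighbor in $C$. We call $C$ {\em good} if it is nonempty and
connected, $N(C)$ is complete, and every pattern that meets $C$
contains $N(C)$. Each connected component of $K$ is good.

\begin{lemma} \label{lem:good}
Suppose there is no obstruction of type II, long type III, or type IV.
If $C$ is good and $H=C\cup N(C)$ is not complete, then some proper
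subset of $C$ is good.
\end{lemma}

\Pf The arcs of a v-structure are compelled, so every chordless path in
$K$ is a trek. We claim that, for any patterns $O_1$ and $O_2$,
possibly equal,
\begin{quote}
$(*)$ a chordless path in $K$ with both ends in $O_1\cup O_2$ lies
entirely in $O_1\cup O_2$.
\end{quote}
Otherwise, some subpath with at least two arcs would meet
$O_1\cup O_2$ exactly in its ends. It would be of type II if one
pattern contained both ends, and of long type III if not.

Choose two nonadjacent nodes of $H$ and a minimal set $T$ that
separates them in $H$. Let $C_1$ and $C_2$ be the components of
$H\setminus T$ that contain them. Because $H$ is chordal, $T$ is
complete (Dirac, 1961). By minimality, each node of $T$ has neighbors
in both $C_1$ and $C_2$. Given $x_0\in C_1$, $z_0\in C_2$, and
$t\in T$, let $\pi(x_0,t,z_0)$ be a shortest path from $x_0$ to $t$ in
$C_1\cup\{t\}$, followed by a shortest path from $t$ to $z_0$ in
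$C_2\cup\{t\}$. This path is chordless. By $(*)$, a pattern that meets
both $C_1$ and $C_2$ contains $T$.

If $C_i\subseteq C$, then all neighbors of $C_i$ lie in $H$, and so
$N(C_i)=T$. In this event $C_i\ne C$, because $C_i\cup T\neq H$. The
complete set $N(C)$ cannot meet both components, so we may suppose that
$C_1\subseteq C$. If $N(C)$ meets $C_2$, then any pattern that meets
$C_1$ contains $N(C)$, hence meets $C_2$, and hence contains $T$. Then
$C_1$ is good.

Now suppose that $C_1$ and $C_2$ both lie in $C$ and that neither is
good. For $i=1,2$, choose a pattern $O_i$ that meets $C_i$ and does not
contain $T$. Then $O_1$ misses $C_2$ and $O_2$ misses $C_1$. Fix
$x_0\in O_1\cap C_1$ and $z_0\in O_2\cap C_2$. By $(*)$, all the paths
$\pi(x_0,t,z_0)$ lie in $O_1\cup O_2$. Thus $T\subseteq O_1\cup O_2$,
and the portions of these paths in $C_i$ lie in $O_i$.

Choose $s\in T\setminus O_2$ and $t\in T\setminus O_1$, so that
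$s\in O_1$ and $t\in O_2$. The paths through $s$ and $t$ share $x_0$.
Hence $s$ and $t$ are joined by a path whose interior is a nonempty
subset of $C_1\cap O_1$. A shortest such path forms a chordless cycle
with the edge between $s$ and $t$, and so has a single interior node
$x$. In the same way, some $z\in C_2\cap O_2$ is adjacent to both $s$
and $t$. Then $\{x,s,t,z\}$ is of type IV, a contradiction. \qed

\begin{theorem} \label{thm:graph}
If there is no obstruction of type I, II, long III, or IV, then $\cO$
is block ancestral for $\Bs$. If there is no obstruction of type I, II,
or III, then $\cO$ is ancestral for $\Bs$.
\end{theorem}

\Pf Let $K$ be a chain component. Applying Lemma~\ref{lem:good}
repeatedly, we find a good set $C$ with $C\cup N(C)$ complete. We make
$C$ the last block of $K$, order it arbitrarily, direct the arcs from
$N(C)$ to $C$, and continue with $K\setminus C$. The resulting
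orientation has no directed cycle. It has no v-structure, because each
set $C\cup N(C)$ is complete. By Theorem~\ref{thm:amp}, treating every
component in this way yields an equivalent structure with a block
ordering. The set $S_j$ for block $C$ consists of $N(C)$ and the
parents of its chain component. A pattern that meets $C$ contains the
former by goodness and the latter by Lemma~\ref{lem:comp}. This proves
the first claim.

If type III is absent, then so is type IV, whose arc between $s$ and
$t$ is of type III. Thus the first claim applies. Each block $R_j$ is
complete, so the absence of type III implies that the sets $O\cap R_j$,
$O\in\cO$, are nested. We order $R_j$ so that they are initial
segments. Then every pattern contains the parents of each of its
members. \qed

\section{Necessity of the Assumption} \label{sec:nec}

We say that a metric $M$ {\em fails exponentially} on $\cO$ if there is
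a $\gamma>0$ such that
\[
\bigl|\log M(D)-\log p(D|\hBs)\bigr|\ge\gamma|D|
\]
for $\cO$-databases with an arbitrarily large number $|D|$ of cases.

\begin{theorem} \label{thm:nec}
Consider a discrete or Gaussian domain with any hyperparameters, a
structure $\Bs$, and a family $\cO$ that contains $U$.
\begin{enumerate}
\item If $\cO$ is not block ancestral for $\Bs$, then the Be metric
fails exponentially on $\cO$.
\item If $\cO$ is not ancestral for $\Bs$, then every available-case
metric fails exponentially on $\cO$.
\end{enumerate}
\end{theorem}

For each obstruction, we construct four databases $D_{00}$, $D_{01}$,
$D_{10}$, and $D_{11}$, and examine the contrast
\[
\Delta(M)=\log\frac{M(D_{00})\,M(D_{11})}{M(D_{01})\,M(D_{10})}.
\]
We write $\Delta(p)$ for the contrast of the true marginal likelihood.
We show that $|\Delta(p)|$ grows linearly with the number of cases,
whereas $\Delta(M)=0$ for the metrics in the theorem.

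\subsection{Large Databases}

In this section, a {\em distribution} is strictly positive in the
discrete case and nonsingular normal in the Gaussian case. Its {\em
moments} are, respectively, its cell probabilities and its first and
second moments. A {\em table} is a set of cases with a common pattern
$O$. It {\em represents} a distribution $Q$ on $O$ if its empirical
moments are those of $Q$.

All discrete distributions that we need to represent are rational. If
the number of cases is large and suitably divisible, then any table
that represents a marginal of $Q$ can be extended, by adding columns,
to one that represents $Q$. In the discrete case, we split the counts.
In the Gaussian case, we take each new column to be its regression
prediction under $Q$, plus a vector of suitable length orthogonal to
the constant vector and the existing columns. Starting with no columns
shows that $Q$ can be represented. Below, $m$ tends to infinity through
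the multiples of a suitable integer.

Let $P_\theta$ be the distribution encoded in $\Bs$ by parameters
$\theta$. For $Q$ on $O$, define $L_Q(\theta)=\E_Q\log P_\theta(O)$.
Because $L_Q$ is an affine function of the moments of $Q$, a table of
$m$ cases that represents $Q$ has log likelihood $mL_Q(\theta)$. For a
distribution $P$ on $U$, let $P^O$ be its marginal on $O$, and let
$P_*=\prod_iP(x_i|\Pi_i)$.

\begin{lemma} \label{lem:rate}
Let $D$ consist of a table of $m$ cases representing $P$ on $U$, and
tables of $\delta m$ cases representing each of finitely many
distributions $Q_a$. Let $P_{\theta_0}=P_*$, $h=\sum_aL_{Q_a}$, and
$I=-\nabla^2L_P(\theta_0)$. Then $I$ is positive definite and, for
small rational $\delta\ge0$,
\[
\lim_{m\to\infty}\frac{\log p(D|\hBs)}{m}
=L_P(\theta_0)+\delta h(\theta_0)
+\frac{\delta^2}{2}\nabla h(\theta_0)'I^{-1}\nabla h(\theta_0)
+O(\delta^3).
\]
\end{lemma}

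\Pf The likelihood is $\exp\{m(L_P+\delta h)\}$. The exponent is
continuous and the prior has a positive density. Because $L^m$ norms
converge to the essential supremum, the limit is
$\sup_\theta(L_P+\delta h)$.

The function $L_P$ is a sum of expected log likelihoods of multinomials
or of linear regressions, with separate parameters and nondegenerate
data. Hence it has the unique maximizer $\theta_0$, a negative definite
Hessian there, and compact superlevel sets. Write
$G=L_P(\theta_0)-L_P\ge0$.

We claim that $h\le A(1+G)$ for a constant $A>0$. In the discrete case,
$h\le0$. In the Gaussian case, let $\Omega$ be the precision matrix of
$P_\theta$, and let $\lambda$ be the least eigenvalue of the covariance
of $P$. Every marginal density of $P_\theta$ is at most
$\max(1,\tr\,\Omega)^{n/2}$, whereas
\[
-2L_P\ \ge\ \lambda\,\tr\,\Omega-\log|\Omega|
\ \ge\ \tfrac{\lambda}{2}\,\tr\,\Omega-\mbox{constant}.
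\]
The claim follows.

For $\delta\le1/(2A)$, any point at which $L_P+\delta h$ is at least
its value at $\theta_0$ therefore satisfies
$G\le2\delta(A-h(\theta_0))$. So maximizers exist, and they tend to
$\theta_0$ as $\delta\to0$. By the implicit function theorem, the
maximizer is $\theta_0+\delta I^{-1}\nabla h(\theta_0)+O(\delta^2)$. A
Taylor expansion completes the proof. \qed

\medskip
The following distributions let us treat both domains at once. In the
Gaussian case, let $\nu$ be standard normal and $\psi_x=x$. In the
discrete case, let $\nu$ give mass $1/2$ to the first state of a
variable and divide the rest equally, and let $\psi_x$ be $1$ on the
first state and $-1$ elsewhere. Under $\nu$, $\psi_x$ has mean zero and
variance one.

Put $\rho=1/2$. We say that $y$ is {\em linked} to $x$ if its
distribution given $x$ is normal with mean $\rho x$ and variance
$1-\rho^2$ in the Gaussian case, or is $\nu(y)(1+\rho\psi_x\psi_y)$ in
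the discrete case. In either case, $\E[\psi_y|x]=\rho\psi_x$. If $x$
has distribution $\nu$, then so does $y$, and $x$ is also linked to
$y$. In the {\em linked chain} along a sequence of nodes, the sequence
is a Markov chain that starts from $\nu$ and moves by links, and all
other variables are independent with distribution $\nu$. Nodes $u$ and
$v$ at distance $l$ in the sequence satisfy
$\E[\psi_u|v]=\rho^l\psi_v$.

\subsection{Obstructions with One Pattern}

\begin{lemma} \label{lem:one}
Suppose there is an obstruction of type I or II. Then there are
$\cO$-databases $D_{00},\ldots,D_{11}$, each with between $m$ and $3m$
cases, such that $\Delta(p)/m$ has a nonzero limit, and $\Delta(M)=0$
for the Be metric and for every available-case metric.
\end{lemma}

\Pf Given $P$, let $\tilde P$ be the product of $P^O$ and independent
copies of $\nu$ on $U\setminus O$. We first choose $P$ so that $P_*$
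and $\tilde P_*$ have different marginals on $O$.

For type II, let $P$ be the linked chain along the trek. Then $P_*=P$,
under which $x$ and $z$ are dependent. Under $\tilde P$, they are the
only dependent variables. Because they are nonadjacent, they are
independent under $\tilde P_*$.

For type I, let $a$ have distribution $\nu$, and link $b$ to $a$. Given
$a$ and $b$, let $c$ be normal with mean $a+b$ and variance one, or
have distribution $\nu(c)(1+\rho\psi_a\psi_b\psi_c)$. Given all earlier
variables, link each $c_j$ to $c_{j-1}$. Let the variables outside $W$
be independent copies of $\nu$. Then $P_*$ differs from $P$ only in
that $a$ and $b$ are independent. In the discrete case, $\E\psi_d$ is
$\rho^{l+2}$ under $P$ and zero under $P_*$. In the Gaussian case, the
two variances of $d$ differ by $2\rho^{2l+1}$. Under $\tilde P$, on the
other hand, only $b$ and $d$ can be dependent. Whether or not $b\to d$
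is an arc, $\tilde P_*$ therefore gives $d$ the same marginal as $P$
does. Thus $P_*$ and $\tilde P_*$ differ on $d\in O$.

Now let $D_{10}$ and $D_{00}$ be tables of $m$ cases that represent $P$
and $\tilde P$ and agree in the columns $O$. Let $E$ be a table of
$\delta m$ cases that represents $Q=(P_*)^O$. Obtain $D_{e1}$ by adding
$E$ to $D_{e0}$, for $e=0,1$. By Lemma~\ref{lem:rate},
\[
\lim_{m\to\infty}\frac{\Delta(p)}{m}
=\delta\,\E_Q\log\frac{Q(O)}{\tilde P_*(O)}+O(\delta^2).
\]
The expectation is a Kullback--Leibler divergence between distinct
distributions. Hence the limit is positive for small $\delta>0$.

For any $X$, Lemma~\ref{lem:block} with $S=X\cap O$ and
$R=X\setminus O$ gives
\[
p_c(D_{e1}^X)/p_c(D_{e0}^X)=p_c(D_{e1}^S)/p_c(D_{e0}^S).
\]
The right side does not depend on $e$, so $\Delta(\Be)=0$. Finally,
$D_{ee'}[X]$ does not depend on $e$ if $X\subseteq O$, and does not
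depend on $e'$ otherwise. Hence every available-case metric has
contrast zero. \qed

\subsection{Obstructions with Two Patterns}

\begin{lemma} \label{lem:two}
Suppose there is an obstruction of type III or IV. Then there are
$\cO$-databases $D_{00},\ldots,D_{11}$, each with between $m$ and $3m$
cases, such that $\Delta(p)/m$ has a nonzero limit, and $\Delta(M)=0$
for every available-case metric. If $x$ and $z$ are nonadjacent and
there is no obstruction of type I, then also $\Delta(\Be)=0$.
\end{lemma}

\Pf For type III, let $P$ be the linked chain along the trek, which has
$l$ arcs, and put $g_1=\psi_x$ and $g_2=\psi_z$. Then
$\E_P[g_1g_2]=\rho^l$. For type IV, let $P$ be the linked chain along
$x,t,s,z$, and put
\[
g_1=\psi_x-\rho^2\psi_s,\qquad g_2=\psi_z-\rho^2\psi_t.
\]
Then $\E_P[g_1g_2]=\rho^3-2\rho^3+\rho^5=-\rho^3(1-\rho^2)$. In both
cases $\E_P[g_1g_2]\ne0$, each $g_a$ is a function of $O_a$, and
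\begin{equation} \label{eq:resid}
\E_P[g_1\,|\,O_1\setminus\{x\}]=\E_P[g_2\,|\,O_2\setminus\{z\}]=0.
\end{equation}

Any Markov chain along the chosen sequence, with the other variables
independent, factors according to $\Bs$. Indeed, a chordless trek is
equivalent to a directed path, and for type IV the substructure on $W$
asserts only that $x$ and $z$ are independent given $\{s,t\}$. In
particular, $P=P_{\theta_0}$. Let $\sigma$ be the gradient of
$\log P_\theta(U)$ at $\theta_0$, so that $I=\E_P[\sigma\sigma']$. For
$v\in W$, the distribution proportional to $e^{\epsilon\psi_v}P$ is
also such a Markov chain. It thus equals $P_{\theta(\epsilon)}$ for a
smooth curve $\theta(\epsilon)$. Differentiating at $\epsilon=0$, we
see that $\psi_v$ is a linear function of $\sigma$. Consequently,
$g_a=w_a'\sigma$ for some vectors $w_1$ and $w_2$.

Fix a small rational $\eta>0$. For $e=0,1$, let $Q_{a,e}$ be the
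distribution on $O_a$ whose moments are those of the signed measure
$(1+e\eta g_a)P^{O_a}$. It exists because the admissible moments form
an open set. We have
\[
L_{Q_{a,e}}(\theta)=\E_P[(1+e\eta g_a)\log P_\theta(O_a)].
\]
The gradient of $\log P_\theta(O_a)$ at $\theta_0$ is
$\E_P[\sigma|O_a]$. Therefore
\[
\nabla L_{Q_{a,e}}(\theta_0)=e\eta\,\E_P[g_a\sigma]=e\eta Iw_a.
\]

Let $E_{a,e}$ be a table of $\delta m$ cases that represents $Q_{a,e}$.
By Equation~\ref{eq:resid}, we can choose $E_{1,0}$ and $E_{1,1}$ to
differ only in column $x$, and $E_{2,0}$ and $E_{2,1}$ to differ only
in column $z$. Let $D_{ee'}$ consist of $E_{1,e}$, $E_{2,e'}$, and a
fixed table of $m$ cases that represents $P$. In the contrast of the
four expansions from Lemma~\ref{lem:rate}, the only explicit term that
survives is the cross term of the quadratic form. Thus
\[
\lim_{m\to\infty}\frac{\Delta(p)}{m}
=\delta^2\eta^2\,w_1'Iw_2+O(\delta^3)
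=\delta^2\eta^2\,\E_P[g_1g_2]+O(\delta^3),
\]
which is nonzero for small $\delta>0$.

The table $D_{ee'}[X]$ can depend on $e$ only if $x\in X$, and on $e'$
only if $X\subseteq O_2$. Because $x\notin O_2$, it cannot depend on
both. So every available-case metric has contrast zero.

Lastly, the factor of Equation~\ref{eq:be} for $x_i$ can depend on both
$e$ and $e'$ only if $x,z\in\Pi_i\cup\{x_i\}$. If $x$ and $z$ are
nonadjacent, then $x\to x_i\leftarrow z$ is a v-structure. We have
$z\notin O_1$ and $x\notin O_2$, so the absence of type I implies that
$x_i\notin O_1\cup O_2$. By Lemma~\ref{lem:block} with $R=\{x_i\}$ and
$S=\Pi_i$, this factor then depends only on the complete cases. Hence
$\Delta(\Be)=0$. \qed

\subsection{The Characterization}

\noindent {\bf Proof of Theorem~\ref{thm:nec}:} Suppose $\cO$ is not
block ancestral. By Theorem~\ref{thm:graph}, there is an obstruction of
type I, II, long III, or IV. If there is one of type I or II, we apply
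Lemma~\ref{lem:one}. Otherwise, we apply the last statement of
Lemma~\ref{lem:two}. In either event, $\Delta(\Be)=0$ and
$|\Delta(p)|\ge\kappa m$ for some $\kappa>0$ and arbitrarily large $m$.
The logarithm of the Be metric then errs by at least $\kappa m/4$ on
one of the four databases, and we may take $\gamma=\kappa/12$. If $\cO$
is not ancestral, there is an obstruction of type I, II, or III, and
the same argument applies to any available-case metric. \qed

\begin{corollary} \label{cor:iff}
In a discrete or Gaussian domain, the following are equivalent for a
family $\cO$ that contains $U$.
\begin{enumerate}
\item $p(D|\hBs)=\Be(D,\Bs)$ for all $\cO$-databases.
\item $\cO$ is block ancestral for $\Bs$.
\item There is no obstruction of type I, II, long III, or IV.
\end{enumerate}
Likewise, some available-case metric is exact on $\cO$-databases if and
only if $\cO$ is ancestral, and if and only if there is no obstruction
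of type I, II, or III. Both properties can be tested in time polynomial
in $n$ and $|\cO|$.
\end{corollary}

\Pf Statement 3 implies 2 by Theorem~\ref{thm:graph}, 2 implies 1 by
Theorem~\ref{thm:main}, and 1 implies 3 by Lemmas~\ref{lem:one} and
\ref{lem:two}. The second set of equivalences follows in the same way,
using Corollary~\ref{cor:anc}.

For the test, we find the compelled arcs (Chickering, 1995) and check
the conclusion of Lemma~\ref{lem:comp}. We then follow the construction
in Theorem~\ref{thm:graph}. Each use of Lemma~\ref{lem:good} requires
us to find a minimal separator and to check whether $C_1$ or $C_2$ is a
good proper subset of $C$. For the ancestral property, we also check
that the sets $O\cap R_j$ are nested. If all checks succeed, we have
the required ordering. If one fails, there is an obstruction. \qed

\medskip
Each obstruction involves at most two patterns. Hence the Be metric is
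exact for a family as soon as it is exact for every subfamily
$\{U,O_1,O_2\}$. We note also that the dependence of
Assumption~\ref{ass:ba} on the structure cannot be avoided. When
$n\ge3$, every pattern other than $\emptyset$ and $U$ has an
obstruction of type I in some structure.

\section{The Complexity of Exact Scoring} \label{sec:hard}

Theorem~\ref{thm:nec} rules out formulas of particular kinds. In
discrete domains, we can address all efficient methods. Fix a structure
$\Bs$, a family $\cO$ that contains $U$, and a rational effective
sample size $N'>0$. The {\em scoring problem} for $(\Bs,\cO)$ takes as
input the numbers of states $r_1,\ldots,r_n$, written in unary, and an
$\cO$-database $D$. It asks for $p(D|\hBs)$ under the constant table
$\alpha_0=N'/\prod_ir_i$, which is the BDeu prior.

\begin{theorem} \label{thm:hard}
If $\cO$ is ancestral for $\Bs$, the scoring problem can be solved in
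polynomial time. Otherwise, it is \#P-hard under polynomial-time Turing
reductions.
\end{theorem}

The first statement follows from Corollary~\ref{cor:anc} and
Equation~\ref{eq:bde}. For the second, we use Valiant's (1979) theorem
that counting the perfect matchings of a bipartite graph is \#P-hard,
along with the standard method of polynomial interpolation.

We first show that complete cases let us simulate other priors. Write
$p_\alpha(E)$ for the marginal likelihood of a database $E$ given
$\hBs$ and the table $\alpha$. Let $\beta$ be a nonzero table of zeros
and ones whose normalization factors according to $\Bs$, and let $t$ be
a positive integer. We define $p_{t\beta}(E)$ by giving each row with
$\beta_{ij}>0$ the Dirichlet distribution with hyperparameters
$(t\beta_{ijk})_k$, where a zero hyperparameter forces a zero
probability. By induction along a topological ordering, the network
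then generates only states in the support of $\beta$. Hence the
remaining rows are never used.

\begin{lemma} \label{lem:interp}
We have $p_{t\beta}(E)=\lim_{s\downarrow0}p_{s+t\beta}(E)$. For an
$\cO$-database $E$, this number can be computed with an oracle for the
scoring problem in time polynomial in $t$, $|E|$, and the $r_i$.
\end{lemma}

\Pf The probability of $E$ is a polynomial in the rows. As
$s\downarrow0$, the rows with $\beta_{ij}>0$ converge in distribution
to those just described. The other rows range over compact sets, and in
the limit the polynomial does not depend on them. This proves the first
claim.

For an integer $q\ge0$, let $D_q$ be the complete database with table
of counts $q+t\beta$. Its size is polynomial in $q$, $t$, and the
$r_i$, because $n$ is fixed. By conjugacy,
\[
p_{\alpha_0}(D_q,E)/p_{\alpha_0}(D_q)=p_{\alpha_0+q+t\beta}(E).
\]
Now put $\alpha=s+t\beta$. Summing Equation~\ref{eq:bde} over the
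completions of $E$ shows that
$p_\alpha(E)\prod_{i,j}(\alpha_{ij})_{|E|}$ is a polynomial in $s$ of
degree at most $n|E|\prod_ir_i$. We recover it from its values at
$s=\alpha_0+q$, $q=0,1,\ldots$. The limit is then the ratio of the
coefficients of $s^d$ in this polynomial and in
$\prod_{i,j}(\alpha_{ij})_{|E|}$, where $s^d$ is the lowest power that
occurs in the latter. All these numbers have polynomial length. \qed

\medskip
Now take a bipartite graph with sides $V_1$ and $V_2$ of size $k$, edge
set $\cE$, and no isolated vertex. Let $V=V_1\cup V_2$, and define
\[
Z(\lambda)=\sum_{\mu}\lambda^{|\mu|}
\prod_{v\ \mathrm{unmatched\ by}\ \mu}\deg(v),
\]
where $\mu$ ranges over all matchings. The polynomial $Z$ has degree at
most $k$, and the coefficient of $\lambda^k$ is the number of perfect
matchings.

\begin{lemma} \label{lem:match}
For each edge $e=\{u,v\}$, let $Y_{e,u}$ and $Y_{e,v}$ be random
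variables with mean $y$ and covariance $\lambda y^2$. If the pairs for
different edges are independent, then
\[
\E\prod_{v\in V}\sum_{e\ni v}Y_{e,v}=y^{2k}Z(\lambda).
\]
\end{lemma}

\Pf Write the factor for $v$ as $y\deg(v)+\sum_{e\ni v}(Y_{e,v}-y)$,
and expand the product. In each term, a vertex chooses either the
constant or one of its edges. The term has mean zero unless every
chosen edge is chosen by both of its ends. The chosen edges then form a
matching, and each contributes $\lambda y^2$. \qed

\medskip
\noindent {\bf Proof of Theorem~\ref{thm:hard}:} Suppose $\cO$ is not
ancestral. By Theorem~\ref{thm:graph}, there is an obstruction of type
I, II, or III on a node set $W$. We give every variable the states
$V\cup\cE\cup\{*\}$. We construct a table $\beta$, and a database $E$
with one case for each $v\in V$, such that
\begin{equation} \label{eq:red}
p_{t\beta}(E)=A_t\,Z(\lambda_t).
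\end{equation}
Here $A_t$ is an explicit positive rational, and the $\lambda_t$ are
distinct rationals. Using Lemma~\ref{lem:interp} for $t=1,\ldots,k+1$,
we can then interpolate $Z$ and count the perfect matchings.

Every variable outside $W$ has state $*$ on the support of $\beta$, and
also in each case of $E$ that observes it. So $p_{t\beta}(E)$ equals
the corresponding quantity for the substructure on $W$. By
Lemma~\ref{lem:inv} and the limit in Lemma~\ref{lem:interp}, applied in
the domain $W$, we may replace this substructure with an equivalent
one.

Each construction produces a Dirichlet vector $(\theta_e)_{e\in\cE}$
whose hyperparameters all equal some $\tau$. We write
$\theta_e=G_e/G$, where the $G_e$ are independent gamma variables with
shape $\tau$ and scale one, and $G$ is their sum. Because $G$ is
independent of $\theta$, replacing $\theta_e$ by $G_e$ in a homogeneous
polynomial of degree $2k$ multiplies its expectation by
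$\E G^{2k}=(\tau|\cE|)_{2k}$. Below, $u\in V_1$ and $v\in V_2$ whenever
we write $e=\{u,v\}$.

\smallskip
{\em Type III.} Direct the trek from $x$ to $z$. For each edge
$e=\{u,v\}$, let $\beta$ be one on the state in which $x=u$ and all
other nodes of $W$ equal $v$. The joint distribution of the first two
nodes is $\theta$, with $\tau=t$, and each later node copies its
parent. The case for $u\in V_1$ has pattern $O_1$ and $x=u$. The case
for $v\in V_2$ has pattern $O_2$ and $z=v$. Given the parameters, the
case for any $w\in V$ has probability $\sum_{e\ni w}\theta_e$.
Lemma~\ref{lem:match} with $Y_{e,w}=G_e$ gives Equation~\ref{eq:red},
with
\[
\lambda_t=1/\tau,\qquad A_t=\tau^{2k}/(\tau|\cE|)_{2k}.
\]

{\em Type I.} For each $e\in\cE$ and $w\in V$, let $\beta$ be one on
the following state: $a=e$, $b=w$, and $c_0,\ldots,c_l$ all equal $w$
if $w\in e$ and all equal $*$ otherwise. Under $\beta$, the variables
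$a$ and $b$ are independent, and every other node is a function of its
parents. The distribution of $a$ is $\theta$, with $\tau=2kt$. That of
$b$ is an independent Dirichlet vector $(\omega_w)_{w\in V}$ whose
hyperparameters all equal $t|\cE|$. The case for $w$ has pattern $O$,
with $d=w$, and with $b=w$ if $b\in O$. Because $d=w$ forces $b=w$, its
probability is $\omega_w\sum_{e\ni w}\theta_e$ whether or not $b$ is
observed. We obtain the same expressions as for type III, except that
$A_t$ is multiplied by
\[
\E\prod_{w\in V}\omega_w=(t|\cE|)^{2k}/(2kt|\cE|)_{2k}.
\]

{\em Type II.} Direct the trek away from one of its interior nodes. For
each edge $e=\{u,v\}$, let $\beta$ be one on the four states in which
all interior nodes equal $e$, $x\in\{u,*\}$, and $z\in\{v,*\}$. The
interior nodes are copies of one variable with distribution $\theta$,
where $\tau=4t$. Let $\xi_e$ and $\zeta_e$ be the probabilities of
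$x=u$ and of $z=v$, given $e$. These are independent
$\mathrm{Beta}(\tau/2,\tau/2)$ variables. All cases have pattern $O$.
The case for $u\in V_1$ has $(x,z)=(u,*)$, and the case for $v\in V_2$
has $(x,z)=(*,v)$. Accordingly, we take
\[
Y_{e,u}=G_e\,\xi_e(1-\zeta_e),\qquad Y_{e,v}=G_e\,(1-\xi_e)\zeta_e.
\]
Both have mean $y=\tau/4$, and
\[
\E[Y_{e,u}Y_{e,v}]
=\tau(\tau+1)\left(\frac{\tau}{4(\tau+1)}\right)^2
=y^2\,\frac{\tau}{\tau+1}.
\]
Lemma~\ref{lem:match} gives Equation~\ref{eq:red}, with
$\lambda_t=-1/(\tau+1)$ and $A_t=(\tau/4)^{2k}/(\tau|\cE|)_{2k}$. \qed

\medskip
In this proof, complete cases serve only to change the hyperparameters.
If a positive rational table $\alpha$ is part of the input, we can
query $p_{s+t\beta}(E)$ directly. The dichotomy then holds without the
requirement that $\cO$ contain $U$, and so covers structures with
variables that are never observed.

\section*{References}

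\begin{list}{}{\leftmargin=1.5em \itemindent=-1.5em \itemsep=1pt}
\small
\item Andersson, S., Madigan, D., and Perlman, M. (1997). A
characterization of Markov equivalence classes for acyclic digraphs.
{\em Annals of Statistics}, 25.

\item Andersson, S. and Perlman, M. (1991). Lattice-ordered conditional
independence models for missing data. {\em Statistics and Probability
Letters}, 12.

\item Balov, N. (2013). Consistent model selection of discrete Bayesian
networks from incomplete data. {\em Electronic Journal of Statistics},
7. arXiv:1105.4507.

\item Bodewes, T. and Scutari, M. (2021). Learning Bayesian networks
from incomplete data with the node-average likelihood. {\em
International Journal of Approximate Reasoning}, 138. arXiv:2004.14441.

\item Chickering, D. (1995). A transformational characterization of
equivalent Bayesian network structures. In {\em Proceedings of the
Eleventh Conference on Uncertainty in Artificial Intelligence}.

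\item Chickering, D. and Heckerman, D. (1997). Efficient approximations
for the marginal likelihood of Bayesian networks with hidden variables.
{\em Machine Learning}, 29.

\item Deng, Y., Sun, Y., Li, Z., and Liu, H. (2026). Estimate
collapsibility of causal effects in completed partial DAGs via strong
d-convex hulls. arXiv:2606.08941.

\item Didelez, V. and Pigeot, I. (1998). Maximum likelihood estimation
in graphical models with missing values. {\em Biometrika}, 85.

\item Dirac, G. (1961). On rigid circuit graphs. {\em Abhandlungen aus
dem Mathematischen Seminar der Universit\"at Hamburg}, 25.

\item Geiger, D. and Heckerman, D. (2002). Parameter priors for
directed acyclic graphical models and the characterization of several
probability distributions. {\em Annals of Statistics}, 30.

\item Geng, Z. and Li, K. (2003). Factorization of posteriors and
partial imputation algorithm for graphical models with missing data.
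{\em Statistics and Probability Letters}, 64.

\item Geng, Z., Wan, K., and Tao, F. (2000). Mixed graphical models
with missing data and the partial imputation EM algorithm. {\em
Scandinavian Journal of Statistics}, 27.

\item Heckerman, D. and Geiger, D. (1995). Learning Bayesian networks:
A unification for discrete and Gaussian domains. In {\em Proceedings of
the Eleventh Conference on Uncertainty in Artificial Intelligence}.
Revised 2021, arXiv:1302.4957.

\item Heng, P., Sun, Y., and Guo, J. (2026). Structural dimension
reduction in Bayesian networks. arXiv:2601.08236.

\item Kim, S.-H. and Kim, S.-H. (2006). A note on collapsibility in DAG
models of contingency tables. {\em Scandinavian Journal of Statistics},
33.

\item Kuipers, J., Moffa, G., and Heckerman, D. (2014). Addendum on the
scoring of Gaussian directed acyclic graphical models. {\em Annals of
Statistics}, 42.

\item Rubin, D. (1974). Characterizing the estimation of parameters in
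incomplete-data problems. {\em Journal of the American Statistical
Association}, 69.

\item Spiegelhalter, D. and Lauritzen, S. (1990). Sequential updating
of conditional probabilities on directed graphical structures. {\em
Networks}, 20.

\item Valiant, L. (1979). The complexity of computing the permanent.
{\em Theoretical Computer Science}, 8.

\item Verma, T. and Pearl, J. (1990). Equivalence and synthesis of
causal models. In {\em Proceedings of the Sixth Conference on
Uncertainty in Artificial Intelligence}.

\item Xie, X. and Geng, Z. (2009). Collapsibility for directed acyclic
graphs. {\em Scandinavian Journal of Statistics}, 36.
\end{list}

\end{document}
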